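\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{\Large Quadratic Growth without Uniqueness: Oracle Complexity of Convex--Concave Saddle Point Problems and the Dimension of the Solution Set}
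\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $L$-smooth convex--concave saddle point problems on compact Euclidean domains of diameter $D$, in which the primal and the dual problem each have quadratic functional growth with modulus $\mu\le L$ and the solution need not be unique. We show that this condition does not yield a uniform linear rate. For $L/\mu\ge 63$ and $\epsilon\le\mu D^2/169$, the dimension-free complexity of reaching duality gap $\epsilon$ with a deterministic first-order method is $\Theta(LD/\sqrt{\mu\epsilon})$. The same holds if the two-sided growth inequality of Melcher, Jalilzadeh and Yazdandoost Hamedani is imposed at one saddle point instead of all of them. The obstruction is the dimension $k$ of the solution set. We propose a method that needs $\widetilde\cO((k+1)^2L/\mu)$ oracle calls in any ambient dimension, and $\widetilde\cO((k+1)L/\mu)$ calls if the solution set is centrally symmetric. For centrally symmetric solution sets, $k\geq 1$, and the above range of parameters, the complexity is $\frac L\mu\min\{k,D\sqrt{\mu/\epsilon}\}$ up to logarithmic factors.
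\end{abstract}

\section{Introduction}
Let $X$ and $Y$ be nonempty compact convex subsets of Euclidean spaces $\mathcal X$ and $\mathcal Y$. We consider the saddle point (SP) problem
\begin{equation}\label{eq:sp}
\min_{x\in X}\max_{y\in Y} f(x,y),
\end{equation}
where $f$ is smooth, convex in $x$, and concave in $y$. It combines two convex problems: minimizing the primal function $\Phi(x)\triangleq\max_{y\in Y}f(x,y)$ and maximizing the dual function $\Psi(y)\triangleq\min_{x\in X}f(x,y)$. We denote their solution sets by $X^*$ and $Y^*$ and their common optimal value by $f^*$. The set of saddle points is $Z^*=X^*\times Y^*$.

In smooth convex minimization, quadratic functional growth (QFG) can replace strong convexity. It gives a linear rate whatever the size and shape of the solution set \cite{NNG}. Melcher, Jalilzadeh and Yazdandoost Hamedani \cite{MJY} extended this principle to \eqref{eq:sp}. In the Euclidean case with equal moduli, their \emph{two-sided QFG} condition asks that
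\begin{equation}\label{eq:two}
f(x,y^*)-f(x^*,y)\ \ge\ \tfrac\mu2\dist(z,Z^*)^2\qquad\text{for all }z=(x,y)\in X\times Y
\end{equation}
hold for \emph{every} $(x^*,y^*)\in Z^*$. Under this condition their generalized accelerated primal-dual (GAPD) method converges linearly.

A more basic requirement is that the primal and the dual problem each satisfy QFG. We call this \emph{primal-dual QFG}. It follows from \eqref{eq:two} at a single saddle point, and it also allows the growth to come from the coupling between $x$ and $y$. Is it enough for linear convergence? We show that it gives no uniform linear rate. Unlike in minimization, non-uniqueness has a price, and this price is governed by the dimension of $Z^*$.

\subsection{Related Work}
\noindent{\bf Minimization Problems.}
The linear rates under QFG are due to \cite{NNG}. Restarting is the standard way to exploit growth, also for nonsmooth objectives \cite{RdA}. The same idea gives $\cO(1/\sqrt\epsilon)$ under primal-dual QFG (Proposition~\ref{prop:restart}). To our knowledge, no better bound independent of the ambient dimension has been published under this condition, even when $Z^*$ is a segment.

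\noindent{\bf Saddle Point Problems.}
Besides \cite{MJY}, linear rates without strong convexity are known under quadratic gradient growth \cite{Zamani}, under sharpness for linear programs \cite{AHLL}, and under quadratic growth of the smoothed gap \cite{Fercoq}. The last condition uses positive smoothing parameters and is imposed at every saddle point. Primal-dual QFG is the case of zero smoothing, which \cite{Fercoq} does not cover.

The closest lower bounds are those of Ouyang and Xu \cite{OX} and of Zhang, Hong and Zhang \cite{ZHZ}. The former include an $\Omega(1/\sqrt\epsilon)$ bound for problems that are strongly convex in $x$, with no growth required of the dual. The latter treat strongly convex--strongly concave problems. Cutting planes give polylogarithmic complexity when one block is strongly convex and the other has small dimension \cite{Xu}; see also \cite{FG}. Gladin \cite{Gladin} runs a cutting-plane method in a subspace that is discovered as needed, and benefits from low-dimensional gradient structure. In our setting both blocks and the span of the gradients may have arbitrary dimension.

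\noindent{\bf Variational Inequalities.}
Linear convergence is commonly derived from a linear error bound, or metric subregularity, for the optimality conditions \cite{Tseng,AW}. For conic programs, Ding, Lu and Yang \cite{DLY} show that this property is locally equivalent to uniform quadratic growth of the augmented Lagrangians. Li and Li \cite{LL} deduce it from primal and dual error bounds under additional residual comparisons. Primal-dual QFG does not imply it (Example~1). This failure is the familiar phenomenon of critical multipliers \cite{IS}.

\paragraph{Contribution}
Let $L$ be the smoothness constant, $D$ a bound on the diameter of $X\times Y$, $\mu\le L$ the primal-dual QFG modulus, and $\epsilon\le\mu D^2$ the target duality gap. Put $\kappa=L/\mu$.
\begin{enumerate}[(i)]
\item Let $\kappa\ge63$, $\epsilon\le\mu D^2/169$ and $k\ge1$. We prove that deterministic first-order methods need $\Omega(\kappa\min\{k,D\sqrt{\mu/\epsilon}\})$ oracle calls on problems with $\dim Z^*\le k$, even if $X$ and $Y$ are balls and $Z^*$ is a cube. With no restriction on $k$, the complexity is $\Theta(LD/\sqrt{\mu\epsilon})$. This remains true if \eqref{eq:two} holds at one saddle point, so the quantifier in the definition of \cite{MJY} cannot be weakened from ``every'' to ``some''.
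\item We prove an error bound relative to the affine hull of $Z^*$ and use it to design a method with complexity $\widetilde\cO((k+1)\alpha\kappa)$. Here $\alpha\le\max\{k,1\}$ is the asymmetry of $Z^*$. For centrally symmetric solution sets $\alpha=1$, and this bound together with the restart bound matches (i) up to logarithmic factors. For general solution sets a gap of a factor $k$ remains.
\end{enumerate}
All our bounds count oracle calls, not arithmetic operations.

\section{Assumptions and Definitions}
\paragraph{Notation}
We write $\mathcal Z=\mathcal X\times\mathcal Y$, $Z=X\times Y$ and $F(z)=(\nabla_xf(z),-\nabla_yf(z))$. All vector norms are Euclidean, $P_C$ is the projection onto $C$, and $B(z,r)$ is a closed ball. We let $T=F+N_Z$, where $N_Z$ is the normal cone. The duality gap is $G(z)=\Phi(x)-\Psi(y)$. The symbols $\cO$, $\Omega$ and $\Theta$ hide absolute constants, and $\widetilde\cO$ also hides powers of $\ln(32(k+1)\mu D^2/\epsilon)$.

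\begin{assumption}[Convex-Concave Structure and Smoothness]\label{as:main}
The set $Z$ has diameter at most $D$ and, after a translation, contains the origin. The function $f$ is continuously differentiable near $Z$ and convex--concave on $Z$, and $F$ is $L$-Lipschitz on $Z$.
\end{assumption}

Under this assumption $T$ is monotone and $Z^*=T^{-1}(0)$. For $z\in Z$ and $v\in T(z)$,
\begin{equation}\label{eq:gapres}
G(z)\le\max_{u\in Z}\ip{F(z)}{z-u}\le\max_{u\in Z}\ip{v}{z-u}\le D\norm v .
\end{equation}
An \emph{oracle call} returns $f(z)$ and $\nabla f(z)$. A \emph{deterministic first-order method} knows $X$, $Y$ and the parameters of the problem class. Its queries and its output are arbitrary functions of the previous answers.

\begin{definition}[Primal-Dual QFG]\label{def:pd}
Problem \eqref{eq:sp} satisfies primal-dual QFG with modulus $\mu>0$ if, for all $x\in X$ and $y\in Y$,
\[
\Phi(x)-f^*\ge\tfrac\mu2\dist(x,X^*)^2,\qquad f^*-\Psi(y)\ge\tfrac\mu2\dist(y,Y^*)^2 .
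\]
Equivalently, $G(z)\ge\frac\mu2\dist(z,Z^*)^2$ for all $z\in Z$.
\end{definition}

\begin{assumption}\label{as:growth}
Problem \eqref{eq:sp} satisfies primal-dual QFG with modulus $\mu\in(0,L]$.
\end{assumption}

\begin{definition}[Width and Asymmetry]
The width of $Z^*$ along $w\in\mathcal Z$ is $\omega(w)\triangleq\max_{u,u'\in Z^*}\ip w{u-u'}$. The set $Z^*$ has asymmetry at most $\alpha\ge1$ if some point $z^\circ\in Z^*$, called a center, satisfies $z^\circ-Z^*\subseteq\alpha(Z^*-z^\circ)$.
\end{definition}

A centrally symmetric set has asymmetry $1$. By a classical theorem of Minkowski and Radon, a compact convex set of dimension $k\ge1$ has asymmetry at most $k$, with its centroid as a center \cite{Gru}.

Since $G(z)\ge f(x,y^*)-f(x^*,y)$, inequality \eqref{eq:two} at one saddle point implies primal-dual QFG. The next example separates both conditions from two-sided QFG.

\medskip
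\noindent\textbf{Example 1.}
Let $f(x,y)=\frac12yx^2$ on $[-1,1]\times[0,1]$. Then $\Phi(x)=x^2/2$, $\Psi\equiv0$ and $Z^*=\{0\}\times[0,1]$. Inequality \eqref{eq:two} holds with $\mu=1$ at the saddle point $(0,1)$, and fails for every $\mu>0$ at $(0,0)$. There is no linear error bound either, since $\norm{F(x,0)}=x^2/2$.

Run Euclidean GAPD \cite[Algorithm 1]{MJY} from $(r,0)$, where $0<r\le\frac12$, with all step sizes and momentum parameters in $[0,1]$. As long as the iterates satisfy $|x_j|\le2r$, the updates give $y_{j+1}\le4(j+1)r^2$ and $|x_{j+1}-x_j|\le24(j+1)r^3$. By induction, $|x_N-r|\le24N^2r^3\le r/2$ for $N\le1/(7r)$, so the gap is still at least $r^2/8$. Taking $r=3\sqrt\epsilon$ shows that GAPD needs $\Omega(1/\sqrt\epsilon)$ iterations from its worst starting point, although $\dim Z^*=1$.\qed
\medskip

In this example the residual is small, but it points along $Z^*$. The following theorem shows that, up to a logarithm, this is the only way for a point far from $\aff Z^*$ to have a small residual.

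\begin{theorem}[Error bound]\label{thm:eb}
Suppose Assumptions \ref{as:main} and \ref{as:growth} hold. Let $z\in Z$ and $0\ne v\in T(z)$, and let $J\ge1$ be an integer with $2^J\ge2\mu D/\norm v$. Then
\begin{equation}\label{eq:eb}
\mu\dist(z,\aff Z^*)^2\le210J^2\Big(\omega(v)+\frac{\norm v^2}{2\mu}\Big).
\end{equation}
Moreover, if $Z^*$ has asymmetry at most $\alpha$ with center $z^\circ$, then $\omega(v)\le2\alpha\ip v{z-z^\circ}$.
\end{theorem}

\begin{proof}
By monotonicity, $\ip v{u-z^\circ}\le\ip v{z-z^\circ}$ for all $u\in Z^*$. The definition of a center then gives $\ip v{z^\circ-u'}\le\alpha\ip v{z-z^\circ}$ for all $u'\in Z^*$. Adding these inequalities proves the last claim.

To prove \eqref{eq:eb}, translate so that $0\in Z^*$ and $f^*=0$. For $w=(p,q)\in\mathcal Z$ define
\[
\varphi(p,q)\triangleq\max_{x'\in X}\min_{y'\in Y}\big\{\ip p{x'}+\ip q{y'}-f(x',y')\big\},\qquad E(w)\triangleq\omega(w)+\frac{\norm w^2}{2\mu}.
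\]
The function $\varphi$ is convex in $p$. The maximum and minimum can be exchanged \cite{Sion}, so it is also concave in $q$. Since $\varphi(0)=0$, we have $|\varphi(w)|\le D\norm w$. Since $Z^*$ is a product, $E(p,q)=E(p,0)+E(0,q)$. Both terms are even, and $E(2w)\le4E(w)$.

\noindent\emph{Step 1: bounds on the axes.} We have $\varphi(p,0)=\max_{x'}\{\ip p{x'}-\Phi(x')\}$ and $\varphi(0,q)=\min_{y'}\{\ip q{y'}-\Psi(y')\}$. Also, $\ip p{x'}\le\omega(p,0)+\norm p\dist(x',X^*)$, and similarly for $-\ip q{y'}$. Primal-dual QFG therefore gives
\begin{equation}\label{eq:axes}
0\le\varphi(p,0)\le E(p,0),\qquad -E(0,q)\le\varphi(0,q)\le0 .
\end{equation}

\noindent\emph{Step 2: a bound off the axes.} The origin equals $\frac23p+\frac13(-2p)$, and likewise for $q$. By convexity and concavity, for all $p$ and $q$,
\[
\tfrac32\varphi(0,q)-\tfrac12\varphi(-2p,q)\ \le\ \varphi(p,q)\ \le\ \tfrac32\varphi(p,0)-\tfrac12\varphi(p,-2q).
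\]
Apply the upper bound to $\varphi(-2p,q)$ and the lower bound to $\varphi(p,-2q)$. This yields
\[
\tfrac32\varphi(0,q)-\tfrac34\varphi(-2p,0)\ \le\ \varphi(w)-\tfrac14\varphi(-2w)\ \le\ \tfrac32\varphi(p,0)-\tfrac34\varphi(0,-2q).
\]
By \eqref{eq:axes}, $|\varphi(w)-\frac14\varphi(-2w)|\le3E(w)$. Iterating $J$ times and using $2^{-J}D\le\norm v/(2\mu)$, we obtain
\begin{equation}\label{eq:off}
|\varphi(w)|\le3JE(w)+2^{-J}D\norm w\le(3J+\tfrac12)E(w)+\tfrac12E(v)\qquad\text{for all }w .
\end{equation}

\noindent\emph{Step 3: from $\varphi$ to the distance.} Write $v=(p,-q)$. The inclusion $v\in T(z)$ says that $z=(x,y)$ is a saddle point of the problem defining $\varphi(p,q)$. Hence, for all $a$ and $b$,
\[
\varphi(p+a,q)\ge\varphi(p,q)+\ip ax,\qquad\varphi(p,q-b)\le\varphi(p,q)-\ip by .
\]
Let $d=\dist(z,\aff Z^*)$ and $t>0$. Let $(a,b)$ be $t$ times the component of $z$ orthogonal to $\aff Z^*=\spn X^*\times\spn Y^*$. Adding $(a,0)$ or $(0,-b)$ to a vector does not change its width, so $E(p+a,q)+E(p,q-b)\le4E(v)+t^2d^2/\mu$. By \eqref{eq:off},
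\[
td^2=\ip ax+\ip by\le\varphi(p+a,q)-\varphi(p,q-b)\le15JE(v)+\frac{7J}{2\mu}t^2d^2 .
\]
The choice $t=\mu/(7J)$ gives \eqref{eq:eb}.
\end{proof}

Step 2 parallels a classical fact from elliptic regularity: bounds on pure second derivatives control mixed second differences up to a logarithm.

\section{Proposed Method}
Our method accesses $f$ only through inexact proximal steps. We compute them with the fast extragradient method of \cite{LK}, in the constrained form of \cite{COZ}. The first bound below is theirs, and Appendix~\ref{app} contains a short proof.

\begin{lemma}\label{lem:prox}
Suppose Assumption \ref{as:main} holds. Let $w\in\mathcal Z$, $\lambda\ge0$ and $N\ge1$. With $2N$ oracle calls one can compute $z\in Z$ and $v\in T(z)$ such that
\[
\norm{v+\lambda(z-w)}\le\frac{2(L+\lambda)}N\norm{w-\bar z}\qquad\text{whenever }0\in T(\bar z)+\lambda(\bar z-w).
\]
If $\lambda>0$ and $N=\lceil8(1+L/\lambda)\rceil$, then
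\begin{equation}\label{eq:rel}
\norm{v+\lambda(z-w)}\le\tfrac12\norm v .
\end{equation}
\end{lemma}

We write $(z,v)=\textsc{Prox}_\lambda(w)$ for the output in the second case.

Algorithm~\ref{alg:main} maintains a subspace $V$ and a log-concave function $\psi$ on $V$, which localizes the projection of a center of $Z^*$ onto $V$. Each round explores the slice through the centroid of $\psi$ orthogonal to $V$ (Algorithm~\ref{alg:slice}). The round ends either with a cut inside $V$ or with a new direction for $V$.

\begin{algorithm}[H]
\caption{Subspace Localization Method}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $L$, $D$, $\epsilon$, $\lambda$
\STATE $V\gets\{0\}$, and $\psi\gets$ the unit mass at $0$
\LOOP
\STATE let $\mathbb P$ be the probability measure on $V$ proportional to $\psi$, and let $c$ be its mean
\STATE $(b,s,\hat z)\gets\textsc{Slice}(V,c)$
\IF{$\mathbb P\{u:\ s+\ip b{c-u}\le0\}\ge1/6$}
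\STATE \emph{Cut:} $\psi(u)\gets\psi(u)\,\mathbf 1\{s+\ip b{c-u}>0\}$
\ELSE
\STATE \emph{Expand:} on $V'=V+\R\hat z$ put $\psi'(u)=\psi(P_Vu)\,e^{\ip b{c-u}/(8s)}\,\mathbf 1\{\norm u\le2D\}$
\STATE $(V,\psi)\gets(V',\psi')$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{$\textsc{Slice}(V,c)$}\label{alg:slice}
\begin{algorithmic}[1]
\STATE $S\gets(c+V^\perp)\cap B(c,2D)$, \ $w_0\gets c$, \ $I\gets\emptyset$, \ $\hat z\gets0$
\FOR{$i=0,1,\dots$}
\STATE $(z_i,v_i)\gets\textsc{Prox}_\lambda(w_i)$; if $D\norm{v_i}\le\epsilon$, stop Algorithm~\ref{alg:main} and output $z_i$
\STATE $a_i\gets v_i/\norm{v_i}$, \ $\delta_i\gets\norm{v_i}/\lambda$, \ $\rho_i\gets\norm{w_i-c}$, \ $\ell_i(u)\triangleq\ip{a_i}{w_i-u}-\delta_i/4$
\IF{$\delta_i\ge\rho_i/3$}
\STATE \emph{Regular step:} $t_i\gets0$, \ $I\gets I\cup\{i\}$
\ELSE
\STATE \emph{Trial step:} $t_i\gets3\rho_i$, \ $I\gets\{i\}$, \ $\hat z\gets z_i$
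\ENDIF
\STATE $C\gets\{u\in S:\ \ell_j(u)\ge t_j\text{ for all }j\in I\}$
\STATE if $C=\emptyset$, leave the loop; otherwise $w_{i+1}\gets P_C(c)$
\ENDFOR
\STATE find convex weights $(\pi_j)_{j\in I}$ with $\sum_{j\in I}\pi_j(\ell_j(u)-t_j)<0$ for all $u\in S$
\STATE \textbf{return} $b=P_V\sum_{j\in I}\pi_ja_j$, \ $s=\sum_{j\in I}\pi_jt_j$, \ and $\hat z$
\end{algorithmic}
\end{algorithm}

The weights $\pi_j$ exist by the minimax theorem, because $S$ is compact and convex and $C$ is empty. Regular steps are projections in the style of Haugazeau, as used with inexact proximal steps in \cite{SS}. The cuts are those of the center-of-gravity method \cite{Levin}.

A trial step occurs when the residual is small compared with the distance from $V$. It guesses that the solution lies deep behind the hyperplane just found. If the guess is right, the round produces a valid central cut in $V$. If it is wrong, Theorem~\ref{thm:eb} places $\hat z$ much closer to $\aff Z^*$ than to $V$, so $\hat z$ is a useful new direction. The method cannot always tell which case occurred. The exponential factor in the expansion lets it profit from both.

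\section{Convergence Analysis}
Throughout this section, Assumptions \ref{as:main} and \ref{as:growth} hold, $\dim Z^*\le k$, and $Z^*$ has asymmetry at most $\alpha$ with center $z^\circ$. We take $0<\epsilon\le\mu D^2$ and $0<\lambda\le\mu$, and define
\[
r\triangleq\frac\epsilon{\mu D},\qquad\Lambda\triangleq\Big\lceil2\ln\frac{32(k+1)D}r\Big\rceil,\qquad n_0\triangleq4(k+1)\Lambda,\qquad B^\circ\triangleq B(z^\circ,r/4).
\]
Then $r\le D$, $\Lambda\ge7$, $B^\circ\subseteq B(0,2D)$, and
\begin{equation}\label{eq:Lam}
2D/r\le2^\Lambda,\qquad16\sqrt{n_0}\,D/r\le\sqrt\Lambda\,e^{\Lambda/2}\le e^\Lambda .
\end{equation}
Whenever the stopping test fails, $\norm{v_i}>\mu r$ and hence $\delta_i>r$. We begin with the analysis of one round.

\begin{lemma}\label{lem:slice}
Algorithm~\ref{alg:slice} takes $\cO(\Lambda)$ proximal steps. If it returns $(b,s,\hat z)$, then
\begin{equation}\label{eq:valid}
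s+\ip b{c-u}>0\qquad\text{for all }u\in B^\circ .
\end{equation}
If moreover $s>0$, then $h\triangleq\dist(\hat z,V)>r$, and the function $\chi(u)\triangleq\ip b{c-u}/s$ satisfies
\begin{equation}\label{eq:quality}
\dist(\hat z,\aff Z^*)^2\le210\Lambda^2\,\frac{\alpha\lambda}\mu\,\big(9+8\chi(z^\circ)\big)\,h^2 .
\end{equation}
\end{lemma}

\begin{proof}
In a regular step, $w_{i+1}$ belongs to the convex set onto which $c$ was projected to obtain $w_i$ (for $i=0$ this set is $S$). Also, $\ell_i(w_{i+1})\ge0$ gives $\norm{w_{i+1}-w_i}\ge\delta_i/4$. Thus
\[
\rho_{i+1}^2\ge\rho_i^2+\delta_i^2/16\ge(1+\tfrac1{144})\rho_i^2 .
\]
In a trial step, $\norm{w_{i+1}-w_i}\ge3\rho_i$, so $\rho_{i+1}\ge2\rho_i$. Step $0$ is regular, so $\rho_1\ge r/4$, while $\rho_i\le2D$ for all $i$. This bounds the number of steps.

By \eqref{eq:rel}, $\ip{a_i}{w_i-z_i}\ge\delta_i/2$ and $\norm{w_i-z_i}\le3\delta_i/2$. Using $\delta_i>r$ and monotonicity, we get
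\begin{equation}\label{eq:ell}
\ell_i(u)\ge\ip{a_i}{z_i-z^\circ}\ge0\qquad\text{for all }u\in B^\circ .
\end{equation}
For such $u$, the point $u'=c+P_{V^\perp}u$ lies in $S$, and $\ell_i(u)=\ell_i(u')+\ip{P_Va_i}{c-u}$. By the choice of the weights,
\begin{equation}\label{eq:cert}
0\le\sum_{i\in I}\pi_i\ell_i(u)<s+\ip b{c-u},
\end{equation}
which proves \eqref{eq:valid}.

Now let $s>0$. Then $I$ contains exactly one trial index $j$, and we have $\hat z=z_j$ and $s=3\pi_j\rho_j$. Since $\delta_j<\rho_j/3$ and $\dist(w_j,V)=\rho_j$,
\[
h\ge\rho_j-\tfrac32\delta_j>\rho_j/2>r .
\]
Inequalities \eqref{eq:ell} and \eqref{eq:cert} at $u=z^\circ$ give $\ip{a_j}{z_j-z^\circ}\le3\rho_j(1+\chi(z^\circ))$. As $\norm{v_j}=\lambda\delta_j<\lambda\rho_j/3$, it follows that
\[
\ip{v_j}{z_j-z^\circ}\le\lambda\rho_j^2\big(1+\chi(z^\circ)\big),\qquad\frac{\norm{v_j}^2}{2\mu}\le\frac{\lambda\rho_j^2}{18}.
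\]
By \eqref{eq:Lam}, Theorem~\ref{thm:eb} applies with $J=\Lambda$. Together with $\rho_j\le2h$ and $\alpha\ge1$, it gives \eqref{eq:quality}.
\end{proof}

We use two facts due to Gr\"unbaum and Pr\'ekopa; see \cite[Section 5]{LV}. If $u$ has a log-concave density and $\chi$ is a nonconstant affine function with mean zero, then $\mathbb P\{\chi(u)\le0\}\ge1/e$, and the function $t\mapsto\mathbb P\{\chi(u)>t\}$ is log-concave.

\begin{lemma}\label{lem:mass}
Algorithm~\ref{alg:main} is well defined, and every expansion has $s>0$ and increases $\dim V$ by one. Suppose it has made $n$ expansions and $m$ cuts, where $1\le n\le n_0$. Let $\chi_1,\dots,\chi_n$ be the functions $\chi$ of these expansions. Then
\[
\sum_{t=1}^n\chi_t(z^\circ)\le8n\Lambda,\qquad m\le6n\Lambda .
\]
\end{lemma}

\begin{proof}
The function $\psi$ is always the exponential of an affine function restricted to a bounded convex set. If $s=0$, then $b\ne0$ by \eqref{eq:valid}, the tested probability is at least $1/e$, and the algorithm cuts. So expansions have $s>0$, and $\hat z\notin V$ by Lemma~\ref{lem:slice}. In the first round $b=0$, so this round is an expansion. Since $b\in V$ in every round, \eqref{eq:valid} and induction give
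\begin{equation}\label{eq:psi}
\psi(P_Vu)=\exp\Big(\frac18\sum_{t=1}^n\chi_t(u)\Big)\qquad\text{for all }u\in B^\circ .
\end{equation}
In particular, $\psi$ always has positive mass.

A cut multiplies the mass by at most $5/6$. We claim that $\mathbb E\,e^{\chi/8}\le2$ in an expansion. This is clear if $b=0$. Otherwise, the log-concave function $\sigma(t)=\mathbb P\{\chi>t\}$ satisfies $\sigma(-1)>5/6$ and $\sigma(0)\le1-1/e$. Thus $\sigma(0)/\sigma(-1)\le e^{-1/4}$, and $\sigma(t)\le e^{-t/4}$ for $t\ge0$. Consequently,
\[
\mathbb E\,e^{\chi/8}\le1+\int_0^\infty\tfrac18e^{t/8}\sigma(t)\,dt\le2 .
\]
The new coordinate ranges over an interval of length at most $4D$, so an expansion multiplies the mass by at most $8D$.

For a lower bound, integrate \eqref{eq:psi} over the $n$-dimensional ball $P_VB^\circ$, which contains a cube of side $r/(2\sqrt n)$. By Jensen's inequality and the symmetry of the ball,
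\[
\Big(\frac r{2\sqrt n}\Big)^n\exp\Big(\frac18\sum_{t=1}^n\chi_t(z^\circ)\Big)\le\int_V\psi\le(8D)^n(5/6)^m .
\]
By \eqref{eq:Lam}, this gives $\frac18\sum_t\chi_t(z^\circ)+m\ln\frac65\le n\Lambda$. Both claims follow, since $\chi_t(z^\circ)>-1$ and $\Lambda\ge7$.
\end{proof}

It remains to bound the number of expansions. We use a determinant argument of the kind that DeVore, Petrova and Wojtaszczyk \cite{DPW} use for greedy reduced bases.

\begin{theorem}[Complexity of Algorithm~\ref{alg:main}]\label{thm:upper}
Suppose Assumptions \ref{as:main} and \ref{as:growth} hold, $\dim Z^*\le k$, and $Z^*$ has asymmetry at most $\alpha$. Let $0<\epsilon\le\mu D^2$, $\Lambda=\lceil2\ln(32(k+1)\mu D^2/\epsilon)\rceil$ and
\[
0<\lambda\le\frac\mu{10^5\alpha\Lambda^3}.
\]
Then Algorithm~\ref{alg:main} outputs a point $z\in Z$ with $G(z)\le\epsilon$ after $\cO((k+1)\Lambda^3)$ proximal steps. For the largest admissible $\lambda$, it makes $\cO\big((k+1)\,\alpha\,\frac L\mu\,\Lambda^6\big)$ oracle calls.
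\end{theorem}

\begin{proof}
Suppose the algorithm completes $n=n_0$ expansions, with points $\hat z_t$ and distances $h_t$ as in Lemma~\ref{lem:slice}. Let $Q$ be the matrix with columns $\hat z_t/h_t$, and let $\sigma_1\ge\dots\ge\sigma_n$ be its singular values. Each column is at distance $1$ from the span of the previous ones, so $\prod_i\sigma_i=1$. Since $\norm{\hat z_t}\le D$ and $h_t>r$, we have $\sigma_1\le\sqrt nD/r\le e^\Lambda$.

The subspace $W=\spn Z^*$ contains $\aff Z^*$ and has dimension at most $k+1$. The Eckart--Young theorem, \eqref{eq:quality} and Lemma~\ref{lem:mass} give
\[
\sum_{i>k+1}\sigma_i^2\le\sum_{t=1}^n\frac{\dist(\hat z_t,W)^2}{h_t^2}\le210\Lambda^2\,\frac{\alpha\lambda}\mu\,(9+64\Lambda)\,n\le0.14\,n\le\frac{n-k-1}e .
\]
By the arithmetic--geometric mean inequality,
\[
1=\prod_i\sigma_i^2\le e^{2(k+1)\Lambda}\,e^{-(n-k-1)}=e^{(k+1)(1-2\Lambda)}<1 .
\]
This contradiction shows that there are fewer than $n_0$ expansions. By Lemma~\ref{lem:mass} there are at most $6n_0\Lambda$ cuts. Hence the algorithm stops within $\cO((k+1)\Lambda^2)$ rounds of $\cO(\Lambda)$ proximal steps each. Its output has gap at most $\epsilon$ by \eqref{eq:gapres}, and Lemma~\ref{lem:prox} gives the number of oracle calls.
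\end{proof}

When $k$ is large, the standard restart argument gives a better bound.

\begin{proposition}\label{prop:restart}
Under Assumptions \ref{as:main} and \ref{as:growth}, and for $0<\epsilon\le\mu D^2$, a point with $G(z)\le\epsilon$ can be found with $\cO(LD/\sqrt{\mu\epsilon})$ oracle calls.
\end{proposition}

\begin{proof}
Use Lemma~\ref{lem:prox} with $\lambda=0$, together with \eqref{eq:gapres}. One step from the origin gives gap at most $\epsilon_0=2LD^2$. If $G(w)\le\epsilon_i=2^{-i}\epsilon_0$, then $\dist(w,Z^*)\le\sqrt{2\epsilon_i/\mu}$. So $\lceil4\sqrt2LD/\sqrt{\mu\epsilon_i}\rceil$ steps from $w$ give gap at most $\epsilon_{i+1}$. The quantities inside the ceiling are at least $1$ and grow geometrically. Summing over $\epsilon_i>\epsilon$ proves the claim.
\end{proof}

\begin{remark}
Algorithm~\ref{alg:main} uses $\mu$, $k$ and $\alpha$ only through $\lambda$, and it needs no knowledge of the position or orientation of $Z^*$. It does require means and probabilities of log-concave measures in dimension less than $4(k+1)\Lambda$. These computations make no oracle calls and we treat them as exact. We have not optimized the constants or the power of $\Lambda$.
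\end{remark}

\section{Lower Complexity Bounds}
In this section we write $\kappa=L/\mu$ and $\tau=D\sqrt{\mu/\epsilon}$, so that $\kappa\tau=LD/\sqrt{\mu\epsilon}$.

\begin{theorem}\label{thm:lower}
Let $\kappa\ge63$ and $0<\epsilon\le\mu D^2/169$, and fix a deterministic first-order method.
\begin{enumerate}[(a)]
\item Let $k\ge1$ be an integer, and suppose the method makes at most $10^{-4}\kappa\min\{k,\tau\}$ oracle calls. Then its output has gap greater than $\epsilon$ on some problem satisfying Assumptions \ref{as:main} and \ref{as:growth}, in which $X$ and $Y$ are balls, $X^*$ is a point, and $Y^*$ is a cube of dimension at most $k$.
\item Suppose the method makes at most $10^{-4}\kappa\tau$ oracle calls. Then its output has gap greater than $\epsilon$ on some problem over balls that satisfies Assumption~\ref{as:main} and satisfies \eqref{eq:two} at one of its saddle points.
\end{enumerate}
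\end{theorem}

We start from a bilinear difference chain, as in \cite{OX,ZHZ}. A long chain has dual directions that are almost optimal, and these violate dual growth. We turn them into exactly optimal directions by imposing a monotonicity constraint on the primal chain. A Moreau envelope then restores smoothness and preserves the chain structure.

Fix positive integers $n$ and $p$ with $p\mid n$, and a number $\nu\in[1/n,1/p]$. Split $\{1,\dots,n\}$ into consecutive blocks of length $p$. Let $X=Y=B(0,2)\subset\R^{3n}$, $\beta=1/(\nu n^{3/2})$ and $\gamma=1/\sqrt n$. Let $\mathbf 1_n\in\R^{3n}$ be the indicator vector of $\{1,\dots,n\}$, and put $x^*=\beta\mathbf 1_n$ and $\bar y=\gamma\mathbf 1_n$. Both have norm at most $1$. Define
\begin{align*}
M&=\{u:\ \beta\ge u_p\ge u_{2p}\ge\dots\ge u_n\ge0,\ \ u_i=0\text{ for }i>n\},\\
K&=\{y:\ 0\le y_i\le\gamma\text{ if $i$ is first in its block},\ \ y_i=0\text{ for }i>n\}.
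\end{align*}
Let $(Au)_1=-u_1$, $(Au)_i=u_{i-1}-u_i$ for $2\le i\le n$, and $(Au)_i=0$ for $i>n$. The hard function is
\begin{equation}\label{eq:hard}
f(x,y)=\min_{u\in M}\Big\{\tfrac12\norm{x-u}^2+\ip y{A(u-x^*)}\Big\}-\tfrac12\dist(y,K)^2 .
\end{equation}
Let $Y^\circ$ be the set of $y\in K$ that are constant on each block. It is a cube of dimension $n/p$ inside the unit ball.

\begin{lemma}\label{lem:hard}
The function \eqref{eq:hard} is convex--concave and has a $7$-Lipschitz gradient. Its saddle points on $X\times Y$ form the set $\{x^*\}\times Y^\circ$, and primal-dual QFG holds with modulus $\nu/9$. If $p=1$, then \eqref{eq:two} holds at $(x^*,\bar y)$ with this modulus.
\end{lemma}

\begin{proof}
The minimum in \eqref{eq:hard} is a Moreau envelope in $x$ and a minimum of affine functions in $y$, so $f$ is convex--concave. The minimizer is $u=P_M(x-A^\top y)$, and
\begin{equation}\label{eq:grad}
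\nabla_xf=x-u,\qquad\nabla_yf=A(u-x^*)-(y-P_Ky).
\end{equation}
Since $\norm A\le2$, the map $z\mapsto u$ is $\sqrt5$-Lipschitz. The partial gradients thus have Lipschitz constants $1+\sqrt5$ and $1+2\sqrt5$, which gives the constant $7$.

Taking $u=x^*$ in \eqref{eq:hard} gives $f(x^*,y)\le-\frac12\dist(y,K)^2\le0$. For $y\in Y^\circ$ and $u\in M$, with the convention $u_0=\beta$,
\[
\ip y{A(u-x^*)}=\sum_{j=1}^{n/p}y_{jp}\,(u_{(j-1)p}-u_{jp})\ge0 .
\]
So $f(\cdot,y)\ge0$ for $y\in Y^\circ$. Hence $f^*=0$ and $\{x^*\}\times Y^\circ\subseteq Z^*$. The two growth bounds below give the reverse inclusion. Both use the following consequence of the Cauchy--Schwarz inequality: a vector in $\R^p$ with a zero entry has norm at most $p$ times the norm of its vector of consecutive differences.

\noindent\emph{Primal growth.} Let $u\in M$ and $d=u-x^*$. Form $\bar d$ by replacing each entry of $d$ in a block by the last entry of that block. The definition of $M$ gives $|\bar d_i|\le|d_n|\le\beta$, so
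\[
\ip{\bar y}{Ad}=\gamma|d_n|\ge\frac\gamma{n\beta}\norm{\bar d}^2=\nu\norm{\bar d}^2 .
\]
Let $I_1$ be the set of indices $i\le n$ that are not first in their block. Then $\norm{d-\bar d}\le p\norm{(Ad)_{I_1}}$. If $y'$ is supported on $I_1$ and $\norm{y'}\le1$, then $\bar y+y'\in K\cap Y$. Exchanging the maximum over $Y$ with the minimum over $M$ \cite{Sion} and using these points, we obtain
\[
\Phi(x)\ge\inf_{u\in M}\Big\{\tfrac12\norm{x-u}^2+\nu\norm{\bar d}^2+\nu\norm{d-\bar d}\Big\}.
\]
The three norms add up to at least $t=\norm{x-x^*}$, so one of them is at least $t/3$. Since $t\le3$ and $\nu\le1$, it follows that $\Phi(x)\ge\nu t^2/18$.

\noindent\emph{Dual growth.} Let $I_2$ be the set of indices $i\le n$ that are not last in their block. For $i\in I_2$ we have $(A^\top y)_i=y_{i+1}-y_i$. If $d$ is supported on $I_2$ and $\norm d\le1$, then $x^*+d\in M\cap X$. Taking $x=u=x^*+d$ and minimizing over $d$ gives
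\[
-\Psi(y)\ge\norm{(A^\top y)_{I_2}}+\tfrac12\dist(y,K)^2 .
\]
Replace the entries of $y$ in each block by the first entry of that block. Then clip these values to $[0,\gamma]$ and set the entries beyond $n$ to zero. The result lies in $Y^\circ$, so
\[
t'\triangleq\dist(y,Y^\circ)\le p\norm{(A^\top y)_{I_2}}+\sqrt p\dist(y,K).
\]
One of the two terms is at least $t'/2$. Since $t'\le2$ and $\nu\le1/p$, we get $-\Psi(y)\ge\nu t'^2/8$.

Finally, let $p=1$. Then $I_1=\emptyset$ and $d=\bar d$, so the primal bound holds for $f(x,\bar y)$ itself. Also $K=Y^\circ$, so $f(x^*,y)\le-t'^2/2$. This proves \eqref{eq:two} at $(x^*,\bar y)$.
\end{proof}

The next lemma uses the classical resisting oracle argument \cite{NY}.

\begin{lemma}\label{lem:resist}
For every deterministic first-order method that makes at most $n/2$ oracle calls, there is an orthogonal matrix $Q$ such that its output on the function $f(Q^\top x,Q^\top y)$ has gap at least $1/(36\nu n^2)$.
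\end{lemma}

\begin{proof}
Let $E_t$ be the span of the first $t$ coordinate vectors, and let $x,y\in E_t$ with $0\le t<n$. Then $x-A^\top y\in E_t$. Setting the coordinates beyond $t$ to zero maps $M$ into $M$ and $K$ into $K$. Hence $P_M$ and $P_K$ map $E_t$ into $E_t$. Since $Ax^*\in E_1$, formula \eqref{eq:grad} shows that both partial gradients lie in $E_{t+1}$. Note also that the coordinates beyond $n$ enter $f$ only through the additive term $\frac12\sum_{i>n}(x_i^2-y_i^2)$.

Regard the output of the method as one more query. After seeing the $t$-th query, choose column $q_t$ of $Q$ as a unit vector orthogonal to $q_1,\dots,q_{t-1}$ and to both components of the first $t$ queries. At the end, choose the remaining columns up to $q_n$ orthogonal to all queries and all earlier columns, and complete $Q$ arbitrarily. Dimension $3n$ suffices for these choices.

Both components of the $t$-th query are orthogonal to $q_t,\dots,q_n$. By the first paragraph, the answer to this query is determined by the query and $q_1,\dots,q_t$. So the answers can be given as the method runs, and they agree with the final function. The output $(x,y)$ satisfies $\ip{q_i}x=0$ for at least $n/2$ indices $i\le n$. The balls are invariant under $Q$, so Lemma~\ref{lem:hard} shows that the gap is at least $\frac\nu{18}\cdot\frac n2\beta^2=1/(36\nu n^2)$.
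\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Our hypotheses give $\tau\ge13$. Let $\bar p=\lfloor\kappa/63\rfloor$ and $\nu=1/\bar p$. For (a), take $k'=\min\{k,\lfloor\tau/13\rfloor\}$, $n=k'\bar p$ and $p=\bar p$, so that the cube $Y^\circ$ has dimension $k'\le k$. For (b), take $k'=\lfloor\tau/13\rfloor$, $n=k'\bar p$ and $p=1$.

Scale the balls by $D/6$ and replace the rotated function $f$ by $\frac L7(\frac D6)^2f(\frac6Dz)$. The new domain has diameter less than $D$, the gradient is $L$-Lipschitz, and the growth modulus is $L\nu/63\ge\mu$. We have $\bar p\ge\kappa/126$ and $\lfloor\tau/13\rfloor\ge\tau/26$, so in both cases the method makes at most $n/2$ calls. By Lemma~\ref{lem:resist}, the gap of its output is at least
\[
\frac L7\cdot\frac{D^2}{36}\cdot\frac1{36\,\bar p\,k'^2}\ \ge\ \frac{\mu D^2}{144\,k'^2}\ \ge\ \frac{169}{144}\,\epsilon.\qedhere
\]
\end{proof}

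The \emph{complexity} of a class is the least number of oracle calls with which a deterministic first-order method can guarantee $G(z)\le\epsilon$ on all its problems, in all ambient dimensions. Theorems \ref{thm:upper} and \ref{thm:lower} and Proposition~\ref{prop:restart} combine as follows.

\begin{corollary}\label{cor:main}
Let $\kappa\ge63$, $0<\epsilon\le\mu D^2/169$ and $k\ge1$, and let $\Lambda$ be as in Theorem~\ref{thm:upper}. Consider the problems satisfying Assumptions \ref{as:main} and \ref{as:growth}.
\begin{enumerate}[(i)]
\item The whole class has complexity $\Theta(LD/\sqrt{\mu\epsilon})$. So does the subclass in which \eqref{eq:two} holds at some saddle point.
\item The subclass in which $Z^*$ is centrally symmetric and $\dim Z^*\le k$ has complexity between $\Omega(\kappa\min\{k,\tau\})$ and $\cO(\kappa\min\{k\Lambda^6,\tau\})$.
\item The subclass in which $\dim Z^*\le k$ has complexity between $\Omega(\kappa\min\{k,\tau\})$ and $\cO(\kappa\min\{k^2\Lambda^6,\tau\})$.
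\end{enumerate}
\end{corollary}

\section{Class of Problems Satisfying Primal-Dual QFG}
Two-sided QFG is restrictive for Lagrangians, which are affine in $y$. For instance, $f(x^*,\cdot)$ does not depend on the multiplier of an active constraint. In contrast, the dual half of primal-dual QFG holds automatically for a large class of such functions, by a standard use of Hoffman's bound.

\begin{proposition}\label{prop:class}
Suppose Assumption~\ref{as:main} holds, $Y$ is a polytope, $f$ is affine in $y$, and some $x^*\in X^*$ is interior to $X$. If $\Phi$ satisfies QFG on $X$, then \eqref{eq:sp} satisfies primal-dual QFG with some modulus $\mu>0$.
\end{proposition}

\begin{proof}
The maps $g(y)=\nabla_xf(x^*,y)$ and $\Delta(y)=f^*-f(x^*,y)$ are affine, and $\Delta\ge0$ on $Y$. A point $y\in Y$ lies in $Y^*$ exactly when $(x^*,y)$ is a saddle point, that is, when $g(y)=0$ and $\Delta(y)=0$. By Hoffman's bound \cite{Hoffman}, there is $H>0$ with $\dist(y,Y^*)\le H(\norm{g(y)}+\Delta(y))$ on $Y$.

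Choose $\eta\in(0,1/L]$ so small that $x^*-\eta g(y)\in X$ for all $y\in Y$. By smoothness,
\[
f^*-\Psi(y)\ge f^*-f(x^*-\eta g(y),y)\ge\Delta(y)+\tfrac\eta2\norm{g(y)}^2 .
\]
Since $\Delta$ is bounded on $Y$, the right-hand side is at least a positive multiple of $\dist(y,Y^*)^2$.
\end{proof}

\begin{remark}
Consider the smooth convex program $\min\{h(x):x\in X,\ c_i(x)\le0,\ i\le m\}$. Suppose it has a unique solution, interior to $X$, and a multiplier vector with all entries below $R$. Take $f(x,y)=h(x)+\sum_iy_ic_i(x)$ and $Y=[0,R]^m$. Then $\Phi$ is the exact $\ell_1$ penalty function, and $\dim Z^*$ is at most the number of active constraints minus the rank of their gradients. If $\Phi$ satisfies QFG, then Theorem~\ref{thm:upper} applies with $k$ equal to this rank deficiency, even in the presence of critical multipliers. The modulus $\mu$ depends on the Hoffman constant above.
\end{remark}

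\section{Conclusion and Future Directions}
For deterministic first-order methods, quadratic growth of the primal and dual problems gives a dimension-free complexity of order $1/\sqrt\epsilon$ and no better. Polylogarithmic complexity is recovered when the solution set has bounded dimension, although a linear error bound may fail and GAPD may be slow from unfavorable starting points. For centrally symmetric solution sets, the dependence on the condition number and on the dimension of the solution set is determined up to logarithmic factors.

Several questions remain. For general solution sets we have only placed the exponent of $k$ between $1$ and $2$. We do not know the right power of the logarithm for $k\ge1$, and our lower bound does not cover randomized methods. It would also be useful to have a version of Algorithm~\ref{alg:main} that avoids centroids, and one that works with the Bregman distances of \cite{MJY}.

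\appendix
\section{Proof of Lemma~\ref{lem:prox}}\label{app}
Let $\bar L=L+\lambda$ and $H(z)=F(P_Zz)+\lambda(z-w)$. The map $H$ is $\bar L$-Lipschitz on $\mathcal Z$ and monotone on $Z$. Put $\zeta_0=w$ and $d_0=0$. For $j\ge0$ define
\begin{align*}
\xi_j&=\frac{\zeta_0+j\zeta_j}{j+1}, & \eta_j&=\xi_j-\frac j{j+1}d_j, & \zeta_{j+1}&=P_Z\big(\xi_j-H(\eta_j)/\bar L\big),\\
e_j&=\big(H(\zeta_{j+1})-H(\eta_j)\big)/\bar L, & d_{j+1}&=\xi_j-\zeta_{j+1}+e_j .
\end{align*}
Each iteration makes two oracle calls, and $\bar Ld_j\in H(\zeta_j)+N_Z(\zeta_j)$ for $j\ge1$.

Let $U_j=jd_j$, $W_j=j(\zeta_j-\zeta_0)$ and $\theta_j=(U_{j+1}-U_j)/(j+1)$. Then $\zeta_{j+1}-\eta_j=e_j-\theta_j$. Lipschitz continuity gives $\norm{e_j}\le\norm{e_j-\theta_j}$, that is, $2\ip{e_j}{\theta_j}\le\norm{\theta_j}^2$. Since $W_{j+1}-W_j=(j+1)e_j-U_{j+1}$,
\[
\ip{U_{j+1}-U_j}{W_{j+1}-W_j}\le\tfrac12\norm{U_{j+1}-U_j}^2-\ip{U_{j+1}-U_j}{U_{j+1}}=\tfrac12\norm{U_j}^2-\tfrac12\norm{U_{j+1}}^2 .
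\]
The left-hand side equals
\[
j(j+1)\ip{d_{j+1}-d_j}{\zeta_{j+1}-\zeta_j}+\ip{d_{j+1}}{W_{j+1}}-\ip{d_j}{W_j},
\]
and its first term is nonnegative by monotonicity. Summing over $j<N$ gives $\frac N2\norm{d_N}^2\le\ip{d_N}{w-\zeta_N}$. Monotonicity also gives $\ip{d_N}{\zeta_N-\bar z}\ge0$. Hence $\norm{d_N}\le2\norm{w-\bar z}/N$. The first claim follows with $z=\zeta_N$ and $v=\bar Ld_N-\lambda(z-w)\in T(z)$.

Now let $\lambda>0$ and $N\ge8\bar L/\lambda$. The point $\bar z$ exists because $Z$ is compact and convex. Put $\Delta=\norm{w-\bar z}$ and $e=v/\lambda+z-w$, so that $\norm e\le\Delta/4$. Strong monotonicity of $T+\lambda(\cdot-w)$ gives $\norm{z-\bar z}\le\norm e$. Therefore
\[
\norm v/\lambda\ge\norm{w-z}-\norm e\ge\Delta-2\norm e\ge2\norm e,
\]
which is \eqref{eq:rel}.\qed

\begin{thebibliography}{99}\small

\bibitem{AHLL} D.~Applegate, O.~Hinder, H.~Lu, and M.~Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. \emph{Mathematical Programming}, 201:133--184, 2023.

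\bibitem{AW} N.~S. Aybat and J.~Wang. Restarted accelerated primal-dual algorithms with adaptive stepsizes for nonlinear conic constrained convex optimization. arXiv:2605.29291, 2026.

\bibitem{COZ} Y.~Cai, A.~Oikonomou, and W.~Zheng. Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. In \emph{International Conference on Machine Learning}, 2024.

\bibitem{DPW} R.~DeVore, G.~Petrova, and P.~Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constructive Approximation}, 37:455--466, 2013.

\bibitem{DLY} L.~Ding, H.~Lu, and J.~Yang. On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054, 2026.

\bibitem{Fercoq} O.~Fercoq. Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient. arXiv:2206.03041, 2022.

\bibitem{FG} I.~Fomin and A.~V. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441, 2026.

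\bibitem{Gladin} E.~Gladin. Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448, 2026.

\bibitem{Gru} B.~Gr\"unbaum. Measures of symmetry for convex sets. In \emph{Convexity}, Proceedings of Symposia in Pure Mathematics 7, pages 233--270. AMS, 1963.

\bibitem{Hoffman} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49:263--265, 1952.

\bibitem{IS} A.~F. Izmailov and M.~V. Solodov. Critical Lagrange multipliers: what we currently know about them, how they spoil our lives, and what we can do about it. \emph{TOP}, 23:1--26, 2015.

\bibitem{LK} S.~Lee and D.~Kim. Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem{Levin} A.~Yu. Levin. On an algorithm for the minimization of convex functions. \emph{Soviet Mathematics Doklady}, 6:286--290, 1965.

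\bibitem{LL} J.~Li and Q.~Li. Primal-dual error bounds and KKT metric subregularity in convex composite optimization. arXiv:2610.08587, 2026.

\bibitem{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30:307--358, 2007.

\bibitem{MJY} C.~Melcher, A.~Jalilzadeh, and E.~Yazdandoost Hamedani. Linear convergence of a unified primal--dual algorithm for convex--concave saddle point problems with quadratic growth. arXiv:2510.11990, 2025.

\bibitem{NNG} I.~Necoara, Yu.~Nesterov, and F.~Glineur. Linear convergence of first order methods for non-strongly convex optimization. \emph{Mathematical Programming}, 175:69--107, 2019.

\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{OX} Y.~Ouyang and Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Mathematical Programming}, 185:1--35, 2021.

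\bibitem{RdA} V.~Roulet and A.~d'Aspremont. Sharpness, restart, and acceleration. \emph{SIAM Journal on Optimization}, 30:262--289, 2020.

\bibitem{Sion} M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8:171--176, 1958.

\bibitem{SS} M.~V. Solodov and B.~F. Svaiter. Forcing strong convergence of proximal point iterations in a Hilbert space. \emph{Mathematical Programming}, 87:189--202, 2000.

\bibitem{Tseng} P.~Tseng. On linear convergence of iterative methods for the variational inequality problem. \emph{Journal of Computational and Applied Mathematics}, 60:237--252, 1995.

\bibitem{Xu} Y.~Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. arXiv:2010.02282, 2020.

\bibitem{Zamani} M.~Zamani, H.~Abbaszadehpeivasti, and E.~de~Klerk. Convergence rate analysis of the gradient descent--ascent method for convex--concave saddle-point problems. \emph{Optimization Methods and Software}, 39:967--989, 2024.

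\bibitem{ZHZ} J.~Zhang, M.~Hong, and S.~Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. \emph{Mathematical Programming}, 194:901--935, 2022.

\end{thebibliography}
\end{document}
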